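# A Gradient Sampling method with nearly optimal complexity for smooth plus separable nonconvex Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of $f(x)=h(x)+\sum_i\psi_i(x_i)$, where $h$ has an $L$-Lipschitz gradient and the separable part is $G$-Lipschitz but otherwise arbitrary. No convexity is assumed, and only gradients of the sum are available. Building on the Ideal direction of Maleknia and Shamsi, we present a Gradient Sampling (GS) method without the usual quadratic program. Given $L$, $G$ and a bound $\Delta$ on the initial gap, it finds with high probability a point within distance $\delta$ of a point having a Clarke subgradient of norm at most $\nu$. It uses $\widetilde O(1+L\Delta/\nu^2+G/\nu)$ gradients, with polylogarithmic dependence on the dimension and logarithmic dependence on $1/\delta$. We prove that, in high dimension and for small $\delta$, both main terms are necessary for every randomized method, even with function values. We also give a family of convex $\ell_1$-regularized problems on which the classical GS method, with fixed parameters and any sample size, needs exponentially many gradients in the dimension $n$, while the new method needs $\widetilde O(\sqrt n)$.

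## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=h(x)+\sum_{i=1}^n\psi_i(x_i),\tag{1}$$

where $h$ has an $L$-Lipschitz gradient and the separable part is $G$-Lipschitz. The function $h$ may couple all variables. The functions $\psi_i$ need not be weakly convex, piecewise smooth or directionally differentiable. Regression with an $\ell_1$ or capped $\ell_1$ penalty is a typical example.

Let $\Delta$ bound the initial gap. If $\nabla h$ and the proximal maps of the $\psi_i$ are supplied separately, the descent estimate for the proximal gradient method [2] yields a subgradient of norm at most $\nu$ in $O(1+L\Delta/\nu^2)$ steps. A general-purpose nonsmooth solver sees only the sum $f$, which causes two difficulties. When many variables move, a change in a partial derivative cannot be attributed to $h$ or to $\psi_i$. Moreover, $\psi_i$ may rise steeply on short intervals that the samples miss, so that apparent descent is not real.

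Several bounds are known for such solvers. For general Lipschitz functions, randomized methods find a convex combination of subgradients from a $\delta$-ball with norm at most $\nu$ in $O(\delta^{-1}\nu^{-3})$ calls [21, 10]. This order is optimal for zero-respecting methods [15]. The stronger goal of coming close to a point that itself has a small subgradient cannot be reached in a number of calls polynomial in the dimension [16]. For weakly convex functions, that goal is reached in $O(\nu^{-4})$ calls when $\delta$ is of order $\nu$ [9]. Smooth rates have recently been obtained for convex or weakly convex functions with unknown smooth pieces [22, 19]. These bounds grow at least linearly in the number of pieces, which is $2^n$ for the $\ell_1$ norm.

The Gradient Sampling (GS) method of Burke, Lewis and Overton [5], refined by Kiwiel [14] and surveyed in [4], moves against the shortest vector in the convex hull of sampled gradients. To save the quadratic program (QP) that this requires, Maleknia and Shamsi [20] introduced the Ideal direction, which uses only the smallest and largest sampled value of each partial derivative. Their method, GSI, returns to the QP when the Ideal vector is short. They bound the number of serious iterations, but not the number of gradients.

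In this paper, we show that coordinatewise extremes of sampled gradients lead to a nearly optimal method for (1). Given $L$, $G$ and $\Delta$, with high probability it comes within $\delta$ of a point with a subgradient of norm at most $\nu$, using

$$\widetilde O\Big(1+\frac{L\Delta}{\nu^2}+\frac G\nu\Big)$$

gradients (Theorem 5.1). Here $\widetilde O$ hides logarithmic factors. Thus arbitrary hidden separable Lipschitz terms leave the smooth exponent $\nu^{-2}$ unchanged. The main observation is that the larger of two random slopes per interval gives a quadrature rule whose underestimation does not accumulate over the intervals.

In high dimension and for small $\delta$, the bound is optimal up to logarithms (Corollary 5.1). In contrast, on a family of $\ell_1$-regularized problems, GS and GSI with fixed parameters need exponentially many samples to pass their first stationarity test, and GS barely moves in the meantime (Theorem 6.1).

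Section 2 contains preliminaries, and Sect. 3 recalls GS and GSI. Section 4 develops three coordinatewise sampling tools. The method, its analysis and the lower bound are in Sect. 5. Section 6 compares it with GS and GSI, and Sect. 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\varepsilon)$ for the closed ball, $\operatorname{co}$ for the convex hull and $\nabla_i$ for the $i$-th partial derivative. A *differentiable point* is a point at which $f$ is differentiable. The Clarke subdifferential of a locally Lipschitz function is [8]

$$\partial f(x):=\operatorname{co}\{\lim\nabla f(y_k): y_k\to x,\ y_k\text{ differentiable points}\}.$$

**Definition 2.1.** A point $x$ is a *$(\delta,\nu)$-solution* if $\operatorname{dist}(0,\partial f(z))\le\nu$ for some $z\in B(x,\delta)$.

After a translation, the starting point of our method is the origin.

**Assumption 2.1.** The function $f$ has the form (1), $\nabla h$ is $L$-Lipschitz, each $\psi_i$ is $G_i$-Lipschitz with $\sum_iG_i^2\le G^2$, and $f(0)-\inf f\le\Delta$.

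The method knows $n$ and the positive numbers $L,G,\Delta$. A *call* returns $\nabla f(x)$ at a differentiable point $x$.

Under this assumption, $x$ is a differentiable point exactly when every $\psi_i$ is differentiable at $x_i$. Since convex hulls commute with products,

$$\partial f(x)=\nabla h(x)+\partial\psi_1(x_1)\times\dots\times\partial\psi_n(x_n).\tag{2}$$

For a locally Lipschitz $\psi:\mathbb R\to\mathbb R$, the map $\partial\psi$ is upper semicontinuous and its values are nonempty intervals. Therefore

$$\textstyle\bigcup_{t\in I}\partial\psi(t)\ \text{ is an interval whenever } I \text{ is an interval.}\tag{3}$$

Finally, if $\theta$ is uniform on $[0,1]^n$ and $\Phi$ is $\Lambda$-Lipschitz, then

$$\mathbb P\big(|\Phi(\theta)-\mathbb E\Phi(\theta)|>t\big)\le2e^{-\pi t^2/\Lambda^2}.\tag{4}$$

This follows from Gaussian concentration [17], because the normal distribution function is $(2\pi)^{-1/2}$-Lipschitz.

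## 3 Background on GS and GSI methods

At a differentiable point $x_k$, both methods draw $m$ independent uniform points from $B(x_k,\varepsilon_k)$. Let $\mathcal G_k$ consist of the gradients at these points and at $x_k$, and let $g^{\rm s}_k$ be the shortest vector in $\operatorname{co}\mathcal G_k$. The *Ideal vector* $g_k^{\rm I}$ is the shortest vector in the smallest coordinate box containing $\mathcal G_k$.

The GS method sets $g_k:=g_k^{\rm s}$. The GSI method sets $g_k:=g^{\rm I}_k$ if $\|g_k^{\rm I}\|$ exceeds the current tolerance $\nu_k$, and $g_k:=g_k^{\rm s}$ otherwise. In both methods, $\varepsilon_k$ and $\nu_k$ are reduced only when the stationarity test

$$\|g_k^{\rm s}\|\le\nu_k\tag{5}$$

holds. Otherwise an Armijo search with parameter $c\in(0,1)$ is made along $-g_k$, followed if necessary by a perturbation to a differentiable point. The iterates satisfy [14, 20]

$$f(x_{k+1})\le f(x_k)-\tfrac c2\|x_{k+1}-x_k\|\,\|g_k\|.\tag{6}$$

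By (2), the subdifferentials in problem (1) are boxes. A box can have $2^n$ vertices, but two opposite vertices determine it. This suggests dropping the convex hull altogether.

## 4 Ideal vectors and separable terms

Assumption 2.1 holds throughout this section and Sect. 5.1.

**Definition 4.1.** For differentiable points $a,b$, the Ideal vector $g^{\rm I}(a,b)$ has as its $i$-th component the number of least modulus between $\nabla_if(a)$ and $\nabla_if(b)$.

This is the two-point case of the construction in [20]. For a known $\ell_1$ term, a related vector is used in [1]. We first show that a short Ideal vector can replace the test (5).

> **Algorithm 1: Refine$(a,b,\delta)$**
>
> 1. Set $g:=g^{\rm I}(a,b)$. For each $i$, set $(p_i,q_i):=(a_i,b_i)$ if $\nabla_if(a)\le\nabla_if(b)$, and $(p_i,q_i):=(b_i,a_i)$ otherwise.
> 2. While $\|p-q\|>\delta$: draw $\theta$ uniformly from $[1/3,2/3]$ and evaluate $\nabla f$ at $y:=p+\theta(q-p)$. For each $i$, set $p_i:=y_i$ if $\nabla_if(y)\le g_i$, and $q_i:=y_i$ otherwise.
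> 3. Return $p$.

**Lemma 4.1.** Let $w:=\|a-b\|$. With probability 1, Algorithm 1 queries only differentiable points and returns a $(\delta,\|g\|+3Lw)$-solution after $O(\ln(2+w/\delta))$ calls.

*Proof.* Given the past, each $y_i$ either has a density or equals $a_i=b_i$. Hence $y$ is almost surely a differentiable point. The boxes with opposite vertices $p,q$ are nested, and after $l$ rounds their diameter is at most $(2/3)^lw$. This bounds the number of calls.

Let $p,q$ be the final vertices. Define $e_i\ge0$ by

$$e_i^2:=\sum_y\big(\nabla_ih(y)-\nabla_ih(p)\big)^2,$$

where $y$ runs over $a$, $b$ and all later query points. Since $p$ belongs to all the boxes,

$$\|e\|^2\le L^2w^2\Big(2+\sum_{l\ge0}(4/9)^l\Big)\le4L^2w^2 .$$

Each $p_i$ is the $i$-th coordinate of one of these points $y$ with $\nabla_if(y)\le g_i$. The same holds for $q_i$ with the inequality reversed. Thus

$$\psi_i'(p_i)\le g_i-\nabla_ih(p)+e_i,\qquad\psi_i'(q_i)\ge g_i-\nabla_ih(p)-e_i.$$

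By (3), there is $z_i$ between $p_i$ and $q_i$ such that $\partial\psi_i(z_i)$ contains a number within $e_i$ of $g_i-\nabla_ih(p)$. Then $\|z-p\|\le\min\{\delta,w\}$, and (2) gives

$$\operatorname{dist}(g,\partial f(z))\le\|e\|+L\|z-p\|\le3Lw.\qquad\square$$

The next lemma controls the rises that sampling misses. An unbiased estimate of an integral over $J$ intervals can be too small by an amount of order $\sqrt J$. Taking the larger of two samples in each interval removes the dependence on $J$. The proof offsets a variance by a proportional drift, a device familiar from learning theory [18].

**Lemma 4.2.** Let $\psi:\mathbb R\to\mathbb R$ be $\Gamma$-Lipschitz, and let $I_1,\dots,I_J$ be intervals of length at most $\eta$. Draw $\tau_j,\tau_j'$ uniformly from $I_j$, all independently. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$,

$$\sum_{j=1}^J|I_j|\max\{\psi'(\tau_j),\psi'(\tau_j')\}\ \ge\ \sum_{j=1}^J\int_{I_j}\psi'-4\lambda\Gamma\eta .$$

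*Proof.* We may assume $A:=\Gamma\eta>0$. Fix $j$ and put

$$X:=|I_j|\psi'(\tau_j)-\int_{I_j}\psi',\qquad X':=|I_j|\psi'(\tau'_j)-\int_{I_j}\psi',\qquad Y_j:=\max\{X,X'\}.$$

The variables $X,X'$ are independent, with mean zero and a common variance $\sigma^2$. Each of $|X|$, $|X'|$ and $|X-X'|$ is at most $2A$. Since $Y_j=\frac12(X+X')+\frac12|X-X'|$,

$$\mathbb EY_j\ge\frac{\mathbb E(X-X')^2}{4A}=\frac{\sigma^2}{2A},\qquad\mathbb EY_j^2\le\mathbb E(X^2+X'^2)=2\sigma^2.$$

Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain

$$\mathbb E\,e^{-Y_j/(4A)}\le1-\frac{\sigma^2}{8A^2}+\frac{2\sigma^2}{16A^2}=1.$$

Independence and Markov's inequality give $\mathbb P(\sum_jY_j<-4\lambda A)\le e^{-\lambda}$. $\square$

It remains to measure the slopes of all $\psi_i$ at once. Moving every coordinate by $t$ can change a partial derivative of $h$ by $Lt\sqrt n$. Random probing avoids this loss, as it does in the estimation of a matrix diagonal [3].

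Let $\chi$ be the continuous 1-periodic function that equals $1$ on $[0,\frac14]$, equals $0$ on $[\frac12,\frac34]$, and is affine on the two remaining quarters. Given reals $z<z'$, draw $\theta$ uniformly from $[0,1]^n$ and evaluate $\nabla f$ at the four points

$$y^l_i:=z+(z'-z)\,\chi(\theta_i+l/4),\qquad l=0,1,2,3.$$

For each $i$ there are indices $l,l'$ with $y_i^l=z$ and $y_i^{l'}=z'$. Choose such a pair and set

$$d_i(z,z'):=\nabla_if(y^{l'})-\nabla_if(y^l).\tag{7}$$

**Lemma 4.3.** Suppose that all $\psi_i$ are differentiable at $z$ and $z'$, and let $\lambda>0$. The four points are almost surely differentiable points. With probability at least $1-8ne^{-\lambda}$,

$$\big|d_i(z,z')-\big(\psi_i'(z')-\psi_i'(z)\big)\big|\le5\sqrt\lambda\,L\,(z'-z)\qquad\text{for all }i.$$

*Proof.* Apart from atoms at $z$ and $z'$, the law of $y^l_i$ has a density. This proves the first claim.

The map $\theta\mapsto\nabla_ih(y^l)$ is $4L(z'-z)$-Lipschitz. By periodicity, its mean does not depend on $l$. By (4), it differs from this mean by more than $\frac52\sqrt\lambda L(z'-z)$ with probability at most $2e^{-25\pi\lambda/64}\le2e^{-\lambda}$. The error in (7) equals $\nabla_ih(y^{l'})-\nabla_ih(y^l)$, so a union bound over the $4n$ pairs $(i,l)$ completes the proof. $\square$

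## 5 A Gradient Sampling method using a table of slopes

The method first tabulates slopes on a grid whose cells widen away from the origin. In each cell it keeps the slope less favorable to outward motion. It then takes normalized steps on the resulting model, and finishes with Algorithm 1.

Let $\beta\in(0,1)$ be the allowed failure probability. Replace $\Delta$ by $\max\{\Delta,\nu^2/L\}$. For a positive integer $\lambda$, set

$$H:=6\sqrt\lambda L,\qquad r:=\frac{\nu}{13H},\qquad R:=\frac{3\Delta}{Hr}=\frac{39\Delta}\nu,\qquad K:=\frac{12R}r+\frac{24\lambda GR}\Delta .\tag{8}$$

Since $Hr^2\le\nu^2/L\le\Delta$, we have $r\le R/3$. Define the nodes

$$t_j:=\frac R{\sqrt n}\Big(\big(1+\tfrac1K\big)^j-1\Big),\qquad j=0,\dots,J,$$

where $J$ is the first index with $t_J>R$. Then

$$J\le1+2K\ln(1+\sqrt n).\tag{9}$$

We take for $\lambda$ the least positive integer with $34nJ\le\beta e^\lambda$. It exists because $J$ grows at most linearly in $\lambda$.

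The *right cells* are the intervals $[t_j,t_{j+1}]$, $0\le j<J$, and the *left cells* are their mirror images. A cell that contains $t$, or lies between $0$ and $t$, has length at most

$$\eta(t):=\frac{|t|+R/\sqrt n}K.$$

For $x\in B(0,R)$, the choice of $K$ gives

$$\Big(\sum_i\eta(x_i)^2\Big)^{1/2}\le\omega:=\frac{2R}K\le\min\Big\{\frac r6,\frac\Delta{12\lambda G}\Big\}.\tag{10}$$

Let $q:\mathbb R\to\mathbb R$ be continuous, coercive and piecewise quadratic with finitely many pieces. Its *downhill point from $t$* is $t$ itself if $0\in\partial q(t)$. Otherwise it is the first point $y$ with $0\in\partial q(y)$ in the direction in which $q$ decreases. This point exists by coercivity, and $q$ does not increase on the way from $t$ to $y$, by (3).

> **Algorithm 2: Gradient Sampling with a Table (GST)**
>
> **Inputs:** $n,L,G,\Delta,\nu,\delta,\beta$.
>
> 1. Draw two uniform points from every cell, all independently. Let $Z=\{z_1<\dots<z_{4J}\}$ be the set of these points.
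> 2. Using (7), set $S_i(z_1):=0$ and $S_i(z_{l+1}):=S_i(z_l)+d_i(z_l,z_{l+1})$ for all $i$ and $l<4J$.
> 3. Let $\varphi_i$ be continuous and affine on each cell, with $\varphi_i(0)=0$. On a right cell, its slope is the larger value of $S_i$ at the two points drawn from that cell. On a left cell, it is the smaller value. Continue the outermost slopes beyond $\pm t_J$.
> 4. Set $x:=0$ and repeat at most $\lfloor2\Delta/(Hr^2)\rfloor+1$ times:
>    - For each $i$, choose $\bar x_i\in Z$ in a cell containing $x_i$. Evaluate $\nabla f(\bar x)$ and set $\gamma_i:=\nabla_if(\bar x)-S_i(\bar x_i)$.
>    - Let $y_i$ be the downhill point from $x_i$ of $q_i(t):=\gamma_i(t-x_i)+\frac{5H}2(t-x_i)^2+\varphi_i(t)$.
>    - If $\|y-x\|\le r$, go to Step 6. Otherwise set $x:=x+r(y-x)/\|y-x\|$.
> 5. Report failure and stop.
> 6. For each $i$, choose $a_i,b_i\in Z$ in cells containing $y_i$ such that $\partial\varphi_i(y_i)=[S_i(a_i),S_i(b_i)]$.
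> 7. If $\|g^{\rm I}(a,b)\|+3L\|a-b\|\le\nu$, return Refine$(a,b,\delta)$. Otherwise report failure.

At the start of each pass of Step 4 we have $\|x\|\le2\Delta/(Hr)=2R/3$. Hence all iterates, and the point $y$ in Step 6, lie in $B(0,R)$. In particular, the required cells exist. Step 6 is possible because $\partial\varphi_i(y_i)$ is the interval spanned by the slopes on the one or two cells containing $y_i$.

With probability 1, every $\psi_i$ is differentiable at every point of $Z$, and then $\bar x$, $a$ and $b$ are differentiable points.

### 5.1 Convergence analysis

Let $\mathcal E$ be the event that both of the following hold:

- The estimate of Lemma 4.3 holds for all pairs $(z_l,z_{l+1})$.
- For all $i$ and $1\le j\le J$, the estimate of Lemma 4.2 holds with $\Gamma=G_i$ and $\eta=\eta(t_j)$ for $\psi_i$ on the first $j$ right cells. It also holds for $t\mapsto\psi_i(-t)$ with the reflected samples of the first $j$ left cells.

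Applying Lemma 4.3 conditionally on $Z$, we find

$$\mathbb P(\mathcal E)\ge1-(32nJ+2nJ)e^{-\lambda}\ge1-\beta.$$

The errors in the table accumulate and need not be small. The next lemma shows that they can be moved into the smooth part, and that the resulting model has nearly the same gap as $f$.

**Lemma 5.1.** On $\mathcal E$ there is a function $\hat h$ with $H$-Lipschitz gradient such that

$$\nabla_if(x)=\nabla_i\hat h(x)+S_i(x_i)\qquad\text{for all }x\in Z^n\text{ and all }i,\tag{11}$$

and such that $F(x):=\hat h(x)+\sum_i\varphi_i(x_i)$ satisfies

$$F(x)\ge F(0)-2\Delta\qquad\text{for all }x\in B(0,R).\tag{12}$$

*Proof.* Put $E_i:=S_i-\psi_i'$ on $Z$. Extend $E_i$ by linear interpolation, and by constants outside $[z_1,z_{4J}]$. On $\mathcal E$, it is $5\sqrt\lambda L$-Lipschitz. Define

$$\hat h(x):=h(x)-\sum_i\int_0^{x_i}E_i.$$

Then (11) holds, and $\nabla\hat h$ is Lipschitz with constant $L+5\sqrt\lambda L\le H$.

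Let $t\in[t_j,t_{j+1}]$. Consider an interior point $u\le t$ of a right cell, and let $\tau,\tau'$ be the samples in that cell. The Lipschitz bound on $E_i$ gives

$$\varphi_i'(u)-E_i(u)\ge\max\{\psi_i'(\tau),\psi_i'(\tau')\}-H\eta(t).$$

We integrate over $[0,t]$. On $[0,t_j]$, the integral of the maximum falls short of the integral of $\psi_i'$ by at most $4\lambda G_i\eta(t)$, by the definition of $\mathcal E$. On $[t_j,t]$ it falls short by at most $2G_i\eta(t)$. Therefore

$$\varphi_i(t)-\int_0^tE_i\ \ge\ \psi_i(t)-\psi_i(0)-\big(6\lambda G_i+H|t|\big)\eta(t).$$

Reflection turns the smaller slope into the larger one, so the same inequality holds for $t\in[-t_J,0]$.

Now take $t=x_i$, sum over $i$, and use the Cauchy–Schwarz inequality and (10). This yields

$$F(x)-F(0)\ge f(x)-f(0)-(6\lambda G+HR)\,\omega.$$

By (8) and (10), both $6\lambda G\omega$ and $HR\omega$ are at most $\Delta/2$. Since $f(x)-f(0)\ge-\Delta$, we obtain (12). $\square$

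**Lemma 5.2.** On $\mathcal E$, Algorithm 2 reaches Step 6.

*Proof.* By (11) we have $\gamma=\nabla\hat h(\bar x)$, and by (10) we have $\|\bar x-x\|\le r$. Suppose that a step from $x$ to $x^+$ is taken. Each $x_i^+$ lies between $x_i$ and $y_i$, so $q_i(x_i^+)\le q_i(x_i)$. Summing over $i$ gives

$$\sum_i\big(\varphi_i(x_i^+)-\varphi_i(x_i)\big)\le-\langle\gamma,x^+-x\rangle-\tfrac52Hr^2.$$

Since $\nabla \hat h$ is $H$-Lipschitz,

$$F(x^+)-F(x)\le\langle\nabla\hat h(x)-\gamma,x^+-x\rangle+\tfrac12Hr^2-\tfrac52Hr^2\le-Hr^2 .$$

If every pass of Step 4 took a step, $F$ would decrease by more than $2\Delta$ within $B(0,R)$. This contradicts (12). $\square$

**Lemma 5.3.** On $\mathcal E$, the test in Step 7 succeeds.

*Proof.* Since $0\in\partial q_i(y_i)$,

$$S_i(a_i)\le-\gamma_i-5H(y_i-x_i)\le S_i(b_i).$$

Put

$$u:=\nabla\hat h(a)-\gamma-5H(y-x),\qquad v:=\nabla\hat h(b)-\gamma-5H(y-x).$$

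By (11), $\nabla_if(a)\le u_i$ and $\nabla_if(b)\ge v_i$ for all $i$.

By (10), both $a$ and $b$ are within $r$ of $y$, and hence within $3r$ of $\bar x$. Thus $\|u\|,\|v\|\le8Hr$ and $\|a-b\|\le2r$.

Write $g=g^{\rm I}(a,b)$. If $g_i>0$, then $g_i\le\nabla_if(a)\le u_i$. If $g_i<0$, then $g_i\ge\nabla_if(b)\ge v_i$. Consequently $\|g\|^2\le\|u\|^2+\|v\|^2\le(12Hr)^2$. As $H\ge6L$,

$$\|g\|+3L\|a-b\|\le12Hr+6Lr\le13Hr=\nu.\qquad\square$$

We can now state the main result.

**Theorem 5.1.** Let Assumption 2.1 hold, let $\nu,\delta>0$ and $\beta\in(0,1)$, and put

$$N:=1+\frac{L\Delta}{\nu^2}+\frac G\nu .$$

With probability 1, Algorithm 2 queries only differentiable points, makes

$$O\Big(N\,\ln(2n)\,\ln\frac{2nN}\beta+\ln\Big(2+\frac\nu{L\delta}\Big)\Big)$$

calls, and either returns a $(\delta,\nu)$-solution or reports failure. The probability of failure is at most $\beta$. The implied constant is absolute.

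*Proof.* Differentiability follows from Lemmas 4.1 and 4.3 and the remarks after Algorithm 2. By the test in Step 7 and Lemma 4.1, any returned point is a $(\delta,\nu)$-solution. By Lemmas 5.2 and 5.3, failure does not occur on $\mathcal E$.

Enlarging $\Delta$ changes $N$ by at most a factor of two. By (8) and (9), $K=O(\lambda N)$ and $J=O(\lambda N\ln(2n))$. The definition of $\lambda$ then gives $\lambda=O(\ln(2nN/\beta))$.

Step 2 makes fewer than $16J$ calls. Step 4 makes at most $1+338H\Delta/\nu^2=O(\sqrt\lambda N)$ calls. Since $\|a-b\|\le2r\le\nu/L$ on every run, Step 7 makes $O(\ln(2+\nu/(L\delta)))$ calls. $\square$

The proof never shows that $f$ decreases along the iterates, and it need not. Only the model $F$ decreases. Randomization is essential for a method of this kind, since deterministic methods that see only gradients have no finite guarantee on Lipschitz functions, even for $n=1$ [13].

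### 5.2 A matching lower bound

We now allow an arbitrary randomized algorithm and a stronger oracle, which returns $f(x)$ and the whole set $\partial f(x)$ at any point. For smooth functions of one variable, a complexity of order $1/\nu$ for randomized methods using only derivatives was found in [7], where function values remove most of the cost. In our problem, function values do not remove the term $G/\nu$.

**Theorem 5.2.** Let $T$ be an integer with $1\le T\le G/(200\nu)$, and let $\delta\le\Delta/(1000\nu)$. For every $n$ and every randomized algorithm making at most $T$ calls to the stronger oracle, there is a function satisfying Assumption 2.1 with $h=0$ on which the algorithm returns a $(\delta,\nu)$-solution with probability at most $(n+1)^Te^{-n/2}$.

*Proof.* Put $w:=4\nu/G$ and $P:=\Delta/(4\nu\sqrt n)$, so that $w\le Tw\le1/50$. Let $\zeta$ be the 1-periodic function with $\zeta(u)=(1-w)u/w$ on $[0,w]$ and $\zeta(u)=1-u$ on $[w,1]$. For independent uniform $\theta_i\in[0,1)$, set

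$$\psi_i(t):=\frac\Delta n\big(\zeta(t/P-\theta_i)-\theta_i\big).$$

Each $\psi_i$ is $(G/\sqrt n)$-Lipschitz and has oscillation at most $\Delta/n$, so Assumption 2.1 holds. It suffices to bound the success probability of a deterministic algorithm for random $\theta$.

Say that $x$ *hits* $i$ if $x_i/P-\theta_i\in[0,w]$ modulo 1. If $x$ does not hit $i$, then $\partial\psi_i(x_i)=\{-4\nu/\sqrt n\}$. Hence a point $z$ with $\operatorname{dist}(0,\partial f(z))\le\nu$ hits all but at most $n/16$ indices. If $\|x-z\|\le\delta\le P\sqrt n/250$, then $|x_i-z_i|>P/50$ for at most $n/25$ indices. Thus every $(\delta,\nu)$-solution $x$ satisfies

$$\theta_i\in x_i/P+\big[-w-\tfrac1{50},\tfrac1{50}\big]\pmod1\tag{13}$$

for at least $0.89n$ indices.

Let each call reveal the indices that it hits, together with their $\theta_i$. This determines $\partial f(x)$. For an index that is not hit,

$$\psi_i(x_i)=\frac\Delta n\big(1-x_i/P+\lfloor x_i/P-\theta_i\rfloor\big),$$

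and the integer part is either $\lfloor x_i/P\rfloor$ or $\lfloor x_i/P\rfloor-1$. So $f(x)$ is determined by $x$, the revealed data and one further integer in $\{0,\dots,n\}$.

Fix a sequence of $T$ such integers, and run the algorithm with this sequence in place of the true one. Its behavior on inconsistent answers may be defined arbitrarily. This run learns about $\theta$ only through hits. Given its history, the unrevealed $\theta_i$ are independent, and each is uniform on a set of measure at least $1-Tw\ge1/2$.

Each call therefore hits an unrevealed index with conditional probability at most $2w$. At the output, an unrevealed index satisfies (13) with conditional probability at most $2(w+1/25)\le0.12$. Let $X$ count the indices that are revealed or satisfy (13) at the output. Conditioning successively gives

$$\mathbb Ee^X\le\exp\big((e-1)(2Tw+0.12)n\big)\le e^{0.28n}.$$

Hence $\mathbb P(X\ge0.89n)\le e^{-n/2}$. For every $\theta$, the true run coincides with one of these $(n+1)^T$ runs, and a union bound completes the proof. $\square$

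**Corollary 5.1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge C_0$ and $\delta\le\min\{\nu/L,\Delta/(1000\nu)\}$. In some dimension $n\le C_0N^3$, every randomized algorithm that finds a $(\delta,\nu)$-solution with probability at least $2/3$ for all functions satisfying Assumption 2.1 needs at least $c_0N$ calls in the worst case, even with the stronger oracle.

*Proof.* If $G/\nu\ge L\Delta/\nu^2$, apply Theorem 5.2 with $T=\lfloor G/(200\nu)\rfloor$ and $n=\lceil N^2\rceil$.

Otherwise take $\psi_i=0$ and put $Q:=L\Delta/\nu^2$. Every $(\delta,\nu)$-solution $x$ then satisfies $\|\nabla h(x)\|\le2\nu$. By [6, Theorem 2], for large $Q$, a randomized algorithm with values and gradients needs $\Omega(Q)$ calls to find such a point with probability at least $2/3$, on some function with $L$-Lipschitz gradient and gap at most $\Delta$, in dimension $O(Q^2\ln Q)$. $\square$

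In these dimensions, Theorem 5.1 with $\beta=1/3$ gives $O(N\ln^2N+\ln(2+\nu/(L\delta)))$ calls.

## 6 Comparison with GS and GSI methods

We now show that the convex hull can be exponentially inefficient within the class (1). Let

$$f(x)=h(x)+\|x\|_1,$$

where $h$ is convex with $L$-Lipschitz gradient. Let $x^*$ be a minimizer, and put $b:=-\nabla h(x^*)\in[-1,1]^n$.

**Assumption 6.1.** There are index sets $I_1,I_2$ of equal size $s\ge\kappa n$ such that $\frac12\le|b_i|\le\frac34$ on $I_1$ and $|b_i|\le\frac14$ on $I_2$.

The geometric reason for the next result is that exponentially many random vertices are needed to fill a cube [11]. A different example on which random gradient sampling needs many samples is given in [12].

**Theorem 6.1.** Fix $\kappa,L,\Delta,\varepsilon_0,\nu_0>0$ and put $\alpha:=\kappa/40000$. Let $n$ be sufficiently large in terms of these numbers, and let Assumption 6.1 hold. Run GS or GSI, with any sample size, from a differentiable point $x_0$ with $f(x_0)-f(x^*)\le\Delta$. With probability at least $1-e^{-\alpha n}$, the following hold for every iteration $k$ whose samples are among the first $e^{\alpha n}$ drawn.

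1. We have $\|g_k^{\rm s}\|\ge\sqrt{\kappa n}/12>\nu_0$, so the test (5) fails.
2. For the GS method, $\|x_{k+1}-x_0\|\le24\Delta/(c\sqrt{\kappa n})$.

*Proof.* Let $x$ be an iterate. It is a differentiable point, and $f(x)\le f(x_0)$ by (6). Since $\langle b,x^*\rangle=\|x^*\|_1$,

$$\Delta\ge f(x)-f(x^*)=\big[h(x)-h(x^*)+\langle b,x-x^*\rangle\big]+\sum_i\big(|x_i|-b_ix_i\big).$$

By convexity and smoothness, the bracket is at least $\|\nabla h(x)+b\|^2/(2L)$. All terms of the sum are nonnegative. It follows that $\sum_{i\in I_1\cup I_2}|x_i|\le4\Delta$, and that every differentiable point $y\in B(x,\varepsilon_0)$ satisfies

$$\|\nabla f(y)-(\operatorname{sign}y-b)\|\le C_1:=\sqrt{2L\Delta}+L\varepsilon_0.\tag{14}$$

Define $v_i:=-\operatorname{sign}b_i$ on $I_1$, $v_i:=\operatorname{sign}x_i$ on $I_2$, and $v_i:=0$ elsewhere. Then

$$\|v\|=\sqrt{2s},\qquad-\langle v,b\rangle\ge s/4,\qquad\langle v,\operatorname{sign}x\rangle\ge0.\tag{15}$$

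For a sample $y=x+\varepsilon_0u$, with $u$ uniform in the unit ball, we claim that

$$\mathbb P\big(\langle v,\operatorname{sign}y\rangle<-s/8\big)\le3e^{-s/16384}.\tag{16}$$

Write $u=(\xi_1,\dots,\xi_n)/\|\xi\|$, where $\xi$ is a standard Gaussian vector in $\mathbb R^{n+2}$. By Hoeffding's inequality and Gaussian concentration, each of the following fails with probability at most $e^{-s/16384}$ for large $n$:

- $\langle v,\operatorname{sign}u\rangle\ge-s/16$;
- $\|\xi\|\le2\sqrt n$;
- at most $s/64$ indices in $I_1\cup I_2$ have $|\xi_i|\le1/256$.

Suppose that all three hold. An index $i\in I_1\cup I_2$ with $|\xi_i|>1/256$ and $\operatorname{sign}y_i\ne\operatorname{sign}u_i$ must satisfy $|x_i|\ge\varepsilon_0/(512\sqrt n)$. There are at most $2048\Delta\sqrt n/\varepsilon_0$ such indices, which is at most $s/64$ for large $n$. Thus at most $s/32$ signs differ on $I_1\cup I_2$, and $\langle v,\operatorname{sign}y\rangle\ge-s/16-2s/32=-s/8$. This proves (16).

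The bound (16) holds conditionally on the past for every sample drawn with radius $\varepsilon_0$. For large $n$, with probability at least $1-e^{-\alpha n}$, none of the first $e^{\alpha n}$ such samples falls in the event of (16). In that case, (14) and (15) give

$$\langle v,g\rangle\ge s/8-C_1\sqrt{2s}\qquad\text{for all }g\in\operatorname{co}\mathcal G_k,$$

as long as $\varepsilon_k=\varepsilon_0$. Hence $\|g_k^{\rm s}\|\ge\sqrt s/(8\sqrt2)-C_1\ge\sqrt s/12$ for large $n$. By induction, the radius and the tolerance are not reduced, which proves part 1. For GS we have $g_k=g_k^{\rm s}$, and summing (6) proves part 2. $\square$

**Example 6.1.** Let $n=2s+1$ and

$$f(x)=\tfrac12\|x-p\|^2+\|x\|_1,\qquad p=\big(2,\underbrace{\tfrac12,\dots,\tfrac12}_s,\underbrace{0,\dots,0}_s\big).$$

The minimizer is $x^*=(1,0,\dots,0)$, and Assumption 6.1 holds with $\kappa=1/3$. Start at any differentiable point with $\|x_0\|_1\le1/10$. We may then take $L=\Delta=1$ and $G=\sqrt n$.

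By strong convexity, every $(\frac14,\frac14)$-solution is within $1/2$ of $x^*$, and hence at distance at least $2/5$ from $x_0$. For fixed $\varepsilon_0,\nu_0,c$ and any sample size, GS therefore needs $e^{\Omega(n)}$ gradients to reach one, with probability tending to 1. By Theorem 5.1, GST finds one with probability at least $1-1/n$ using $O(\sqrt n\ln^2n)$ gradients.

Theorem 6.1 is asymptotic and concerns the methods as described in Sect. 3. It does not cover implementations that also shrink the radius after a failed line search.

## 7 Conclusion

We have determined, up to logarithmic factors, the complexity of approaching an approximately stationary point of a smooth plus separable Lipschitz function, in high dimension and for small $\delta$. It is of order $L\Delta/\nu^2+G/\nu$. The upper bound needs the constants $L,G,\Delta$, but no convexity, function values, proximal maps or separate access to the terms. The comparison with GS shows that coordinatewise use of sampled gradients, introduced to save the cost of a QP, can also save exponentially many gradient evaluations.

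The constants in GST have not been optimized, its table occupies $O(nJ)$ memory, and we make no claim about its practical speed. Both (3) and Lemma 4.2 are one-dimensional facts, and we leave open whether a similar bound holds when each Lipschitz term depends on two variables.
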